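# Sharper Price of Anarchy Bounds for Mechanisms with Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Kesselheim and Kodric showed that a price-of-anarchy bound $\alpha$, proved by smoothness with deviations of non-negative utility, becomes $2\alpha$ for agents with normalized risk-averse utilities. We sharpen this transfer in two ways.

First, for normalized concave utilities, we determine exactly when deviations that ignore risk attitudes establish smoothness. The condition is weaker than theirs and permits negative utility. It shows that the price of anarchy of the first-price auction is exactly $2$; the previous bound was $2e/(e-1)\approx3.16$. For the all-pay auction with losses weighted by at most $C$, it gives the asymptotically tight bound $(2+o(1))C/\ln C$.

Second, when efficiency is measured by the sum of values and the deviations are *safe*, the bound $\alpha$ transfers without loss to all strictly increasing concave utilities, normalized or not. This holds for correlated equilibria, and for Bayes-Nash equilibria if each deviation uses only the agent's own valuation and action. For this objective, the Bayes-Nash price of anarchy of the first-price auction is exactly $e/(e-1)$, already with two independent agents.

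## 1 Introduction

A bidder in a first-price auction faces a gamble: a lower bid leaves more profit but wins less often. How she resolves it depends on her attitude towards risk, and so does the efficiency of the resulting equilibria. Yet most bounds on the *price of anarchy*, the worst ratio of optimal to equilibrium welfare, are proved for agents who maximize expected value minus payment.

Kesselheim and Kodric [7] showed that many of these bounds survive risk aversion. In their model, utility is concave in the payment, and it is *normalized* to agree with quasilinear utility when the agent pays nothing or pays her full value. Social welfare is the sum of utilities and payments. Their main theorem says that a smoothness bound of $\alpha$ turns into $2\alpha$, provided that the deviations never result in negative utility. The same bound holds for the sum of values. They also show that the all-pay auction, which violates the proviso, can be arbitrarily inefficient with three agents.

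This leaves open the price of anarchy of even the first-price auction. Moreover, normalization is restrictive once there are several items. Consider an agent who applies one concave function $h$ with $h(0)=0$ to value minus payment. If she has two distinct positive values, normalization forces $h$ to be linear between $0$ and the larger one. We therefore ask: *How much efficiency does risk aversion really cost, and when is normalization needed?*

### 1.1 Our Contribution

Our first result replaces the sufficient condition of [7] by an exact one. We call a utility *capped linear* if it equals $\min\{v,K(v-p)\}$ for value $v$ and payments $p\le v$, where $K\ge1$.

**Main Result 1.** *Deviations that do not depend on risk attitudes establish smoothness for all normalized concave utilities if and only if they do so for a family of capped linear utilities with one parameter per agent. For such concave utilities, the first-price auction has price of anarchy exactly $2$. Pay-your-bid mechanisms based on a greedy $\gamma$-approximation have price of anarchy at most $2\gamma$, which is tight.*

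The hypothesis of [7] implies our condition with the same parameters, so for concave utilities their theorem is a special case. For greedy mechanisms it gives $2\alpha(\gamma)$, where $\alpha(\gamma)=\gamma/(1-e^{-\gamma})$ is the usual quasilinear bound. Their theorem also allows a relaxed form of concavity. Under that relaxation we prove the bound $1+\sqrt2$ for the first-price auction, which we do not claim to be tight.

For social welfare, a factor of $2$ is unavoidable, because a planner can gain by charging agents who hardly mind paying. The sum of values does not have this feature, and for it we remove both the factor and the normalization. A deviation is *safe* at level $c$ if it never makes the agent worse off, except by lowering payoffs above $c$ to no less than $c$. In the smoothness inequality, we count its payoff only up to $c$.

**Main Result 2.** *Suppose a bound $\alpha$ is provable via smoothness with safe deviations. Then the price of anarchy for the sum of values is at most $\alpha$ for all strictly increasing concave utilities. This holds for correlated equilibria, and for Bayes-Nash equilibria if each deviation depends only on the agent's own valuation and action.*

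For greedy pay-your-bid mechanisms, this gives $\alpha(\gamma)$ for correlated equilibria and for single-parameter Bayes-Nash equilibria. For Bayes-Nash equilibria with arbitrary valuations and independent types, we prove $\alpha(2\gamma)<2\alpha(\gamma)$. For the first-price auction, the bound $e/(e-1)$ is tight with two independent agents. Safety cannot be replaced by non-negativity in this result.

Finally, we turn to the all-pay auction. When losses are weighted by a factor $C$, the upper bound in [7] is $4(C+1)$, while the lower bound proved there grows only logarithmically in the weight. We close this gap, including the leading constant.

**Main Result 3.** *For normalized concave utilities that weight losses by at most $C$, the single-item all-pay auction has Bayes-Nash price of anarchy $(2+o(1))C/\ln C$. For the sum of values it is $(1+o(1))C/\ln C$, and two agents suffice for this lower bound.*

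The table compares the bounds for Bayes-Nash equilibria with normalized concave utilities.

| Mechanism | Objective | Upper bound from [7] | Tight bound here |
|---|---|---|---|
| first-price | social welfare | $2e/(e-1)$ | $2$ |
| first-price | sum of values | $2e/(e-1)$ | $e/(e-1)$ |
| greedy pay-your-bid | social welfare | $2\gamma/(1-e^{-\gamma})$ | $2\gamma$ |
| all-pay | social welfare | $4(C+1)$ | $(2+o(1))C/\ln C$ |
| all-pay | sum of values | $4(C+1)$ | $(1+o(1))C/\ln C$ |

### 1.2 Related Work

Smoothness is due to Roughgarden [11], and its version for mechanisms to Syrgkanis and Tardos [14]. Bounding threshold bids by revenue goes back to Lucier and Borodin [8] and was developed by Hartline, Hoy, and Taggart [5]. With risk-neutral agents, the first-price auction guarantees a $1-1/e$ fraction of the optimum, which is tight for correlated values [13]. For independent values, Jin and Lu [6] proved that the tight fraction is $1-1/e^2$. Our first-price example borrows the bid distribution of [13] and shows that risk aversion removes the benefit of independence.

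Bounding the price of anarchy under risk aversion was posed as a problem in [12]. The closest work is [7], whose model we use. Zhuang, Wang, and Wang [15] also study the first-price auction. They obtain a guarantee of $1/2$ when the seller is risk averse too, and show that with a risk-neutral seller a constant guarantee requires further conditions. Our seller is risk neutral. Smoothness with heterogeneous sensitivity to payments has also been studied for autobidders [2].

Up to scaling, capped linear utilities are the capacitated utilities of Fu, Hartline, and Hoy [4]. Lemma 10 is a form of the classical single-crossing comparison of lotteries [3]. Pease and Whitmeyer [9] use a "safer than" relation between actions and show that higher bids are safer in a first-price auction. We take the word from them; their results concern bids rather than welfare. Upward deviations appear in [1] and, for the price of anarchy under ambiguity, in [10].

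## 2 Preliminaries

### 2.1 Setting

There are $n$ players and a set $\mathcal X\subseteq\prod_i\mathcal X_i$ of outcomes. Player $i$ cares about the component $x_i$, which may be a copy of the whole outcome. Her type $\theta_i$ consists of a valuation $v_i\colon\mathcal X_i\to\mathbb R_{\ge0}$ and a utility function $u_i(x_i,p_i)$, where $p_i\ge0$ is her payment. We call $\hat u_i=v_i(x_i)-p_i$ her *payoff*. The two objectives are
$$\mathrm{SW}(\mathbf x,\mathbf p)=\sum_i\big(u_i(x_i,p_i)+p_i\big)\qquad\text{and}\qquad V(\mathbf x)=\sum_iv_i(x_i).$$
Their suprema are $\mathrm{OPT}$ and $\widehat{\mathrm{OPT}}$. We assume that the suprema over $\mathbf x$ are attained and that equilibrium expectations are finite.

A mechanism maps an action profile $\mathbf a$ to an outcome $X(\mathbf a)$ and payments $p_i(\mathbf a)$. Its revenue is $R(\mathbf a)=\sum_ip_i(\mathbf a)$. Every player can *opt out*, in which case she pays nothing. If the mechanism uses random coins, expectations include them, and pointwise conditions must hold for all their outcomes.

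### 2.2 Solution Concepts

In a *correlated equilibrium*, types are fixed and the action profile is random. In a *Bayes-Nash equilibrium*, types are random, and each player chooses her action from her own type and private randomness. Types are independent unless stated otherwise. In both cases, almost surely,
$$\mathbb E[u_i(\mathbf a)\mid\theta_i,a_i]\ge\mathbb E[u_i(a_i',\mathbf a_{-i})\mid\theta_i,a_i]\qquad\text{for all }i\text{ and }a_i'.$$
We write $\mathrm{PoA}$ for the supremum of $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{SW}]$ over instances and equilibria, and $\widehat{\mathrm{PoA}}$ for that of $\mathbb E[\widehat{\mathrm{OPT}}]/\mathbb E[V]$. A statement that names no solution concept holds for both.

## 3 Modeling Risk Aversion

In the *standard model*, $u_i=h_i(\hat u_i)$ for a strictly increasing concave function $h_i\colon\mathbb R\to\mathbb R$ that is part of the type. The scale of $h_i$ is arbitrary, so we consider only the sum of values in this model.

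In the model of [7], utilities have a common scale. For $C\in[1,\infty]$, we call $u_i$ *normalized concave with loss factor $C$* if the following hold for every $y\in\mathcal X_i$, where $v=v_i(y)$:

1. $u_i(y,\cdot)$ is non-increasing.
2. $u_i(y,0)=v$ and $u_i(y,v)=0$.
3. $u_i(y,\cdot)$ is concave on $[0,v]$.
4. $C(v-p)\le u_i(y,p)\le v-p$ for $p>v$.

If no loss factor is mentioned, then $C=\infty$ and the lower bound in Property 4 is void. Properties 1–3 imply $v-p\le u_i(y,p)\le v$ on $[0,v]$. The relaxed concavity of [7] keeps only this consequence of Property 3; we treat it in Appendix B.

## 4 Smoothness and Threshold Bids

We use the extension argument of [14], which does not need quasilinearity [7, Theorem 3].

**Lemma 1.** *Let $\Phi$ be a function of the type profile and let $\mu\ge0$. Suppose that utilities are normalized and that there are randomized actions $a_i^*(\boldsymbol\theta,a_i)$ with*
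$$\sum_i\mathbb E[u_i(a_i^*,\mathbf a_{-i})]\ge\Phi(\boldsymbol\theta)-\mu R(\mathbf a)\qquad\text{for all }\boldsymbol\theta,\mathbf a.$$
*Then every equilibrium satisfies $\sum_i\mathbb E[u_i]\ge\mathbb E[\Phi]-\mu\mathbb E[R]$ and $\mathbb E[\mathrm{SW}]\ge\mathbb E[\Phi]/\max\{1,\mu\}$.*

*Proof.* For a correlated equilibrium, add up the equilibrium conditions. For a Bayes-Nash equilibrium, let $\boldsymbol\theta'$ be a type profile drawn independently of the equilibrium actions $\mathbf a$. A player of type $\theta_i'$ can sample $\boldsymbol\theta_{-i}'$ and $a_i$ herself and play $a_i^*(\boldsymbol\theta',a_i)$ against $\mathbf a_{-i}$. Adding up these conditions gives the first inequality. The second follows because opting out ensures $\mathbb E[u_i]\ge0$. ∎

Our main examples are *$\gamma$-greedy mechanisms*, where $\gamma\ge1$. Each $\mathcal X_i$ is a finite set of bundles that contains $\emptyset$, and $v_i(\emptyset)=0$. Every bundle is feasible on its own, and $\mathcal X$ is closed under replacing components by $\emptyset$. Player $i$ bids $b_i(S)\ge0$ on each bundle, with $b_i(\emptyset)=0$.

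The mechanism scans the pairs $(i,S)$ with positive bids by decreasing priority, breaking ties in a fixed order. The priority of each pair is a non-decreasing function of its bid. A pair is granted if $i$ has no bundle yet and the result is feasible. Players pay their granted bids. The allocation must be a $\gamma$-approximation, that is,
$$\sum_ib_i(x_i)\le\gamma R(\mathbf b)\qquad\text{for all }\mathbf b\text{ and all }\mathbf x\in\mathcal X.$$

Let $\tau_i(S,\mathbf b)$ be the infimum of all $t>b_i(S)$ such that $(i,S)$ is granted when $b_i(S)$ is replaced by $t$, and let $\tau_i(\emptyset,\mathbf b)=0$. Note that the player's other bids stay in place. The following lemma is proved in Appendix A. Part (iii) follows the argument of [8].

**Lemma 2.** *Every $\gamma$-greedy mechanism has the following properties.*

*(i) Lowering bids that are not granted does not affect the outcome. Neither does changing a bid that is granted neither before nor after the change.*

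*(ii) If $t>\tau_i(S,\mathbf b)$, then player $i$ obtains $S$ against $\mathbf b_{-i}$ by bidding $t$ on $S$ and at most $b_i(T)$ on every other bundle $T$.*

*(iii) $\sum_i\tau_i(x_i,\mathbf b)\le\gamma R(\mathbf b)$ for all $\mathbf x\in\mathcal X$.*

*(iv) If $\mathbf b'=(b_i',\mathbf b_{-i})$, then $\tau_i(S,\mathbf b')\le\max\{\tau_i(S,\mathbf b),\gamma p_i(\mathbf b')\}$.*

In the single-item first-price and all-pay auctions, we allow any tie-breaking rule and use $\tau_i=\max_kb_k$ as the threshold for the item. Properties (ii) and (iii) then hold with $\gamma=1$.

## 5 Capped Linear Utilities Determine Risk-Averse Smoothness (Main Result 1)

Fix $C\in[1,\infty]$. For $K\ge1$, let
$$\phi_K(v,p)=\begin{cases}\min\{v,K(v-p)\}&\text{if }p\le v,\\ C(v-p)&\text{if }p>v.\end{cases}$$
Given valuations $\mathbf v$ and a target outcome $\mathbf x$, define the *test utility* of player $i$ by
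$$T_i^K(y,p)=\begin{cases}\phi_K(v_i(y),p)&\text{if }y=x_i,\\ \phi_1(v_i(y),p)&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Let $\lambda>0$ and $\mu\ge0$, and let $a_i^*=a_i^*(\mathbf v,\mathbf x,a_i)$ be randomized deviations in any mechanism. The following are equivalent.*

*(a) For all $\mathbf v,\mathbf x,\mathbf a$ and all $K_1,\dots,K_n\ge1$,*
$$\sum_i\mathbb E[T_i^{K_i}(a_i^*,\mathbf a_{-i})]\ge\lambda\sum_i\Big(1-\frac1{2K_i}\Big)v_i(x_i)-\mu R(\mathbf a).$$

*(b) For all $\mathbf v,\mathbf x,\mathbf a$, all payments $\mathbf q$, and all normalized concave utilities with loss factor $C$,*
$$\sum_i\mathbb E[u_i(a_i^*,\mathbf a_{-i})]\ge\frac\lambda2\,\mathrm{SW}(\mathbf x,\mathbf q)-\mu R(\mathbf a).$$

*If they hold, then $\mathrm{PoA}\le2\max\{1,\mu\}/\lambda$ for these utilities.*

The hypothesis of [7, Theorem 4] is that the deviations have non-negative payoff and satisfy $\sum_i\mathbb E[\hat u_i(a_i^*,\mathbf a_{-i})]\ge\lambda\widehat{\mathrm{OPT}}-\mu R(\mathbf a)$. This implies (a) with $C=\infty$, since $T_i^K\ge\hat u_i$ whenever $\hat u_i\ge0$. Condition (a) is weaker on both sides of the inequality. Players with small $K_i$ have less to cover, and players with large $K_i$ are charged less for their deviations.

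The proof rests on the following lemma.

**Lemma 4.** *Let $u_i$ be normalized concave with loss factor $C$, and fix $x_i$ and $q\ge0$. There is a random $K\ge1$ such that $\mathbb E_K[T_i^K]\le u_i$ pointwise and*
$$\mathbb E_K[2-1/K]\cdot v_i(x_i)\ge u_i(x_i,q)+q.$$

*Proof.* Write $v=v_i(x_i)$, and note that $T_i^1\le u_i$. If $q=0$ or $q\ge v$, then $u_i(x_i,q)+q\le v$, so $K=1$ works.

Otherwise, let $\beta=(u_i(x_i,q)+q-v)/q$, which lies in $[0,1]$. Set $K=v/(v-q)$ with probability $\beta$ and $K=1$ otherwise. Then $\mathbb E_K[2-1/K]\,v=v+\beta q=u_i(x_i,q)+q$.

The function $\mathbb E_K[T_i^K(x_i,\cdot)]$ is linear on $[0,q]$ and on $[q,v]$. It agrees with $u_i(x_i,\cdot)$ at $0$, $q$, and $v$. By concavity, it lies below $u_i(x_i,\cdot)$ on $[0,v]$. At all other arguments, $T_i^K=T_i^1\le u_i$. ∎

*Proof of Theorem 3.* To get (b) from (a), draw each $K_i$ according to Lemma 4 with $q=q_i$ and take expectations in (a).

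For the converse with finite $C$, the test utilities are themselves normalized concave with loss factor $C$. Apply (b) to them with $q_i=(1-1/K_i)v_i(x_i)$. Then $\mathrm{SW}(\mathbf x,\mathbf q)=\sum_i(2-1/K_i)v_i(x_i)$, which gives (a). For $C=\infty$, do this for finite loss factors and pass to the limit by monotone convergence.

Finally, for each type profile choose $\mathbf x$ to maximize $\sup_{\mathbf q}\mathrm{SW}(\mathbf x,\mathbf q)$. Take the supremum over $\mathbf q$ in (b) and apply Lemma 1 with $\Phi=\frac\lambda2\mathrm{OPT}$. ∎

To verify condition (a), we need one calculation. Let $L_\kappa=\ln(1+\kappa)/\kappa$ for $\kappa>0$ and $L_0=1$. For every $v>0$, we have $L_\kappa=\int_0^v\frac{dt}{v+\kappa t}\le1$.

**Lemma 5.** *Let $v>0$ and $\kappa,\tau\ge0$, and let $g\colon[0,v]\to[0,v]$ be non-increasing. Suppose that $U(t)\ge g(t)$ for $t>\tau$ and $U(t)\ge-\kappa t$ for $t\le\tau$. Then*
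$$\int_0^v\frac{U(t)}{v+\kappa t}\,dt\ \ge\ \int_0^v\frac{g(t)}{v+\kappa t}\,dt-\tau\ \ge\ \frac{L_\kappa}v\int_0^vg(t)\,dt-\tau.$$

*Proof.* Since $g\le v$, we have $U(t)\ge g(t)-(v+\kappa t)\mathbf 1[t\le\tau]$. This gives the first inequality. The second is Chebyshev's integral inequality for the two non-increasing functions $g(t)$ and $1/(v+\kappa t)$. ∎

For a capped linear utility, the average in Lemma 5 is exactly the quantity that (a) asks for:
$$\frac1v\int_0^v\phi_K(v,t)\,dt=\Big(1-\frac1{2K}\Big)v.\tag{1}$$

**Corollary 6.** *For normalized concave utilities, every $\gamma$-greedy mechanism has $\mathrm{PoA}\le2\gamma$, and for each $\gamma\ge1$ there is one with $\mathrm{PoA}=2\gamma$. The first-price auction has $\mathrm{PoA}=2$.*

*Proof.* Player $i$ bids only on $x_i$, uniformly from $[0,v_i(x_i)]$. She opts out if this value is $0$. Her test utility is never negative. By Lemma 2(ii), Lemma 5 with $\kappa=0$, and (1), its expectation is at least
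$$\Big(1-\frac1{2K_i}\Big)v_i(x_i)-\tau_i(x_i,\mathbf b).$$
Lemma 2(iii) now gives (a) with $\lambda=1$ and $\mu=\gamma$.

For the lower bound, sell one item to two players with priorities $b_1$ and $\gamma b_2$, breaking ties for player 2. This mechanism is $\gamma$-greedy. Let the values be $1$ and $1/\gamma$. Truthful bidding is a pure Nash equilibrium, because neither player can win at a price below her value. Its social welfare is $1/\gamma$. If $u_1=\min\{1,K\hat u_1\}$, then $\mathrm{OPT}\ge2-1/K$. Let $K\to\infty$. For $\gamma=1$, the example works with any tie-breaking rule. ∎

The uniform deviation also works for simultaneous auctions, provided that a player's utility has the same shape for all bundles. Recall that a valuation is *XOS* if it is a maximum of non-negative additive valuations.

**Proposition 7.** *Suppose that valuations are XOS and that utilities are normalized concave with $u_i(S,s\,v_i(S))=g_i(s)\,v_i(S)$ for all $S$ and all $s\in[0,1]$. Then simultaneous first-price auctions have $\mathrm{PoA}=2$.*

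*Proof.* Fix an allocation $\mathbf x$. Let $w_i\le v_i$ be additive and supported on $x_i$, with $w_i(x_i)=v_i(x_i)$. Player $i$ draws $s$ uniformly from $[0,1]$ and bids $s\,w_{ij}$ on each item $j$. If she wins the set $W$, she pays at most $s\,v_i(W)$, so her utility is at least $g_i(s)w_i(W)$. Let $\pi_j$ be the highest bid on $j$ in the original profile. Since $g_i\le1$, her expected utility is at least
$$\sum_{j\in x_i}w_{ij}\int_0^1g_i(s)\,\mathbf 1[s\,w_{ij}>\pi_j]\,ds\ \ge\ v_i(x_i)\int_0^1g_i(s)\,ds-\sum_{j\in x_i}\pi_j.$$
For every $r\in[0,1]$, the region under $g_i$ contains the quadrilateral with corners $(0,0)$, $(1,0)$, $(r,g_i(r))$, and $(0,1)$. Its area is $(r+g_i(r))/2$. Payments above the value contribute no more to welfare than a payment of zero. So the deviation utilities sum to at least $\frac12\mathrm{SW}(\mathbf x,\mathbf q)-R$ for every $\mathbf q$, and Lemma 1 applies. The lower bound is the single-item case. ∎

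## 6 Safe Deviations Transfer Without Loss (Main Result 2)

We now turn to the standard model and the sum of values. Here, non-negative deviations guarantee nothing. Let a single player choose, for free, between a sure prize and a fair coin flip for another prize. This mechanism is $(1/2,0)$-smooth for quasilinear utilities. If the prizes have values $1$ and $H$, a player with $h(y)=1-e^{-y}$ takes the sure prize however large $H$ is. We therefore need a different condition.

**Definition 8 (Safe Smoothness).** A pair $(a_i',c)$ of an action and a real number is *safe* for $(v_i,a_i)$ if
$$\hat u_i(a_i',\mathbf a_{-i})\ge\min\{\hat u_i(a_i,\mathbf a_{-i}),c\}\qquad\text{for all }\mathbf a_{-i}.$$
A mechanism is *safely $(\lambda,\mu)$-smooth* if there are random safe pairs $(a_i^*,c_i)$, depending on $\mathbf v$ and $a_i$, such that
$$\sum_i\mathbb E\big[\min\{\hat u_i(a_i^*,\mathbf a_{-i}),c_i\}\big]\ge\lambda\widehat{\mathrm{OPT}}(\mathbf v)-\mu R(\mathbf a)\qquad\text{for all }\mathbf v,\mathbf a.$$
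We call the minimum on the left the *capped payoff*. The deviations are *private* if they depend only on $v_i$ and $a_i$.

This definition refers only to quasilinear payoffs.

**Theorem 9.** *In the standard model, a safely $(\lambda,\mu)$-smooth mechanism has $\widehat{\mathrm{PoA}}\le\max\{1,\mu\}/\lambda$ for correlated equilibria. If the deviations are private, the bound also holds for Bayes-Nash equilibria, even with correlated types.*

The reason is that a safe deviation rejected by a risk-averse player cannot raise her expected payoff, once that payoff is capped.

**Lemma 10.** *Let $h\colon\mathbb R\to\mathbb R$ be strictly increasing and concave. Let $Y$ and $Z$ be random variables with $Z\ge\min\{Y,c\}$. If $\mathbb E[h(Z)]\le\mathbb E[h(Y)]$, then $\mathbb E[\min\{Z,c\}]\le\mathbb E[Y]$.*

*Proof.* Let $s$ be a supergradient of $h$ at $c$. It is positive because $h$ is strictly increasing. The concave function $\psi(y)=h(y)-sy$ is maximized at $c$, so it is non-decreasing up to $c$.

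Put $Z'=\min\{Z,c\}$. If $Y\le c$, then $Y\le Z'\le c$. If $Y>c$, then $Z'=c$. In both cases $\psi(Z')\ge\psi(Y)$, and hence
$$s(Z'-Y)\le h(Z')-h(Y)\le h(Z)-h(Y).$$
Take expectations. ∎

*Proof of Theorem 9.* Condition on $\theta_i$ and $a_i$. In either setting, player $i$ then knows the distribution of $(a_i^*,c_i)$. For each realization of this pair, the equilibrium condition lets us apply Lemma 10 to $Y=\hat u_i(\mathbf a)$ and $Z=\hat u_i(a_i^*,\mathbf a_{-i})$. Averaging and summing over the players gives
$$\sum_i\mathbb E[\hat u_i]\ge\lambda\,\mathbb E[\widehat{\mathrm{OPT}}]-\mu\,\mathbb E[R].$$
Opting out is safe with $c=0$, so Lemma 10 also gives $\mathbb E[\hat u_i]\ge0$. Since $V=\sum_i\hat u_i+R$, we conclude that $\max\{1,\mu\}\,\mathbb E[V]\ge\lambda\,\mathbb E[\widehat{\mathrm{OPT}}]$. ∎

### 6.1 Greedy Mechanisms

Recall that $\alpha(\gamma)=\gamma/(1-e^{-\gamma})$.

**Theorem 11.** *In the standard model, a $\gamma$-greedy mechanism satisfies:*

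*(a) $\widehat{\mathrm{PoA}}\le\alpha(\gamma)$ for correlated equilibria;*

*(b) $\widehat{\mathrm{PoA}}\le\alpha(\gamma)$ for Bayes-Nash equilibria, even with correlated types, if each player has only one non-empty bundle;*

*(c) $\widehat{\mathrm{PoA}}\le\alpha(2\gamma)=2\alpha(\gamma)/(1+e^{-\gamma})$ for Bayes-Nash equilibria with independent types.*

The usual deviation bids on one bundle and withdraws all other bids. This is not safe, because the withdrawn bids may be the player's insurance. Our deviation keeps them.

**Lemma 12.** *For all $\sigma>0$, $v_i$, $b_i$, and $S$, there is a random safe pair whose capped payoff is never negative and, against every $\mathbf b_{-i}$, has expectation at least*
$$\frac1\sigma\Big((1-e^{-\sigma})v_i(S)-\tau_i(S,\mathbf b)\Big).$$

*Proof.* Let $v=v_i(S)$. If $v=0$, opt out with $c=0$. Otherwise, draw $t$ from $[0,(1-e^{-\sigma})v]$ with density $1/(\sigma(v-t))$. If $t\le b_i(S)$, again opt out with $c=0$. If $t>b_i(S)$, withdraw every bid with $b_i(T)>v_i(T)$, raise the bid on $S$ to $t$, and set $c=v-t$.

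We check safety in the last case. Let $Y$ and $Z$ be the old and new payoffs. No new bid exceeds the corresponding value, so $Z\ge0$, which settles the case $Y\le0$. If $Y>0$, the withdrawn bids were not granted, and withdrawing them changes nothing by Lemma 2(i). Raising the bid on $S$ then either wins $S$ or, by Lemma 2(i) and (ii), changes nothing. So $Z\in\{c,Y\}$.

If $t>\tau_i(S,\mathbf b)$, then $t>b_i(S)$, and $Z=c=v-t$ by Lemma 2(ii). Integrating over these $t$ gives the bound. ∎

*Proof of Theorem 11.* Apply Lemma 12 with $\sigma=\gamma$ to the bundles of an optimal allocation. By Lemma 2(iii), the mechanism is safely $(1/\alpha(\gamma),1)$-smooth, which proves (a).

For (b), every player applies Lemma 12 to her only non-empty bundle. These deviations are private. Players who are not served in the optimum contribute non-negative amounts, so the same inequality holds.

For (c), let $(\boldsymbol\theta,\mathbf b)$ and $(\boldsymbol\theta',\mathbf b')$ be independent copies of the equilibrium types and bids. Let $\mathbf x'$ maximize the sum of values for $\boldsymbol\theta'$. By independence, $b_i'$ is a best response of type $\theta_i'$ to the distribution of $\mathbf b_{-i}$. Condition on $(\boldsymbol\theta',\mathbf b')$, apply Lemmas 10 and 12 with $S=x_i'$ and $\sigma=2\gamma$, and average. This gives
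$$2\gamma\,\mathbb E[\hat u_i]\ge(1-e^{-2\gamma})\,\mathbb E[v_i'(x_i')]-\mathbb E\big[\tau_i(x_i',(b_i',\mathbf b_{-i}))\big].$$
By Lemma 2(iv), the threshold on the right is at most $\tau_i(x_i',\mathbf b)+\gamma p_i(b_i',\mathbf b_{-i})$. The profile $(b_i',\mathbf b_{-i})$ has the same distribution as $\mathbf b$. So by Lemma 2(iii), the expected thresholds sum to at most $2\gamma\,\mathbb E[R]$. Therefore $2\gamma\,\mathbb E[V]\ge(1-e^{-2\gamma})\,\mathbb E[\widehat{\mathrm{OPT}}]$. ∎

### 6.2 The First-Price Auction

**Theorem 13.** *For Bayes-Nash equilibria, the first-price auction has $\widehat{\mathrm{PoA}}=e/(e-1)$, both in the standard model and for normalized concave utilities. The upper bound allows correlated types. The lower bound holds for two independent players and any tie-breaking rule.*

For the lower bound, we let a very risk-averse player bid almost her full value. Her bids make a stronger, risk-neutral opponent indifferent, and that opponent almost always bids close to zero.

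*Proof.* In the standard model, the upper bound follows as in Theorem 11(b) with $\gamma=1$. Lemma 12 holds for any tie-breaking rule, since a winner who raises her bid still wins.

Normalized utilities need not be strictly monotone, so we check the two uses of Lemma 10 directly. First, bids above the value almost surely lose in equilibrium, so expected payoffs are non-negative. Second, let $u(t)$ be the utility of winning at price $t$, and let $\pi(t)$ be the probability of winning with bid $t$, given the player's information. By concavity, $u(t)/(v_i-t)$ is positive and non-decreasing on $[0,v_i)$. For $b_i<t<v_i$, the equilibrium condition $u(b_i)\pi(b_i)\ge u(t)\pi(t)$ therefore implies $(v_i-b_i)\pi(b_i)\ge(v_i-t)\pi(t)$, as required.

For the lower bound, let $0<\varepsilon<1/2$, $\bar b=1-1/e$, and $\eta=\varepsilon\ln(1+\varepsilon^{-2})$. Define distribution functions on $[0,\bar b]$ by
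$$F(t)=\frac{\min\{t/\varepsilon,1\}}{e(1-t)},\qquad G(t)=e^{-\varepsilon(\bar b-t)}\,\mathbf 1[t\ge\varepsilon].$$
Player 1 is risk neutral, has value $1$, and bids according to $G$. Player 2 has $h_2(y)=1-e^{-y/\varepsilon}$, and her type is given by $z\sim F$. Her value is $w=z$ if $z\le\varepsilon$ and $w=z+\eta$ otherwise. She bids $z$. Multiplying her utility by $w/h_2(w)$ normalizes it without changing her preferences.

**Claim 14.** *These strategies form a Bayes-Nash equilibrium.*

*Proof.* Since $F$ is continuous, player 1 earns $(1-t)F(t)$ from bid $t$. This is at most $1/e$, with equality on $[\varepsilon,\bar b]$.

If $z\le\varepsilon$, player 2 cannot win at a price below her value, so her utility of $0$ is optimal. Now let $z>\varepsilon$. Bids $t\ge w$ yield at most $0$. A bid $t<w$ yields at most $h_2(w-t)e^{-\varepsilon(\bar b-t)}$, with equality at $t=z$. The logarithm of this expression is concave in $t$, and its derivative at $t=z$ is $\varepsilon-h_2'(\eta)/h_2(\eta)=0$. So $z$ is optimal. ∎

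Player 1 wins with probability at most $F(\varepsilon)+1-G(\varepsilon)$, which tends to $1/e$ as $\varepsilon\to0$. Player 2 contributes at most
$$\mathbb E[w]\le\eta+\int_0^{\bar b}(1-F(t))\,dt,$$
and the right-hand side tends to $1-2/e$. So $\mathbb E[V]\le1-1/e+o(1)$, whereas $\widehat{\mathrm{OPT}}\ge1$. ∎

## 7 Tight Price of Anarchy for All-Pay Auctions (Main Result 3)

In the single-item all-pay auction, a highest bidder wins and everybody pays her bid. We consider utilities $u_i=h_i(\hat u_i)$, where $h_i$ is concave and non-decreasing, $h_i(0)=0$, $h_i(v_i)=v_i$, and $Cy\le h_i(y)\le y$ for $y<0$. These are normalized concave with loss factor $C$.

**Theorem 15.** *Let $2\le C<\infty$. For these utilities, the all-pay auction with arbitrarily many players satisfies*
$$\frac{2C-1}{1+\ln(1+C)}\le\mathrm{PoA}\le\frac{2C}{\ln(1+C)}.$$
*For Bayes-Nash equilibria it also satisfies*
$$\frac{C-1}{2+\ln C}\le\widehat{\mathrm{PoA}}\le\frac{C+\ln(1+C)}{\ln(1+C)-1},$$
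*and this lower bound holds with two players.*

*Proof.* Write $L=L_C=\ln(1+C)/C$. We begin with the upper bounds.

Let $v>0$ be the value of the player who gets the item in the target outcome. She bids $t\in[0,v]$ with density $1/(v+Ct)$, and she bids $0$ with the remaining probability $1-L$. All other players bid $0$. By Lemma 5 with $\kappa=C$ and (1), condition (a) of Theorem 3 holds with $\lambda=L$ and $\mu=1$. Hence $\mathrm{PoA}\le2/L$.

For the sum of values, let a player of highest value $v$ bid with the probability density $1/(L(v+Ct))$ instead. We have
$$\int_0^v\frac{v-t}{v+Ct}\,dt\ge\Big(L-\frac1C\Big)v.$$
So the first inequality of Lemma 5 with $g(t)=v-t$, followed by Lemma 1, gives
$$L\sum_i\mathbb E[u_i]+\mathbb E[R]\ge\Big(L-\frac1C\Big)\mathbb E[\widehat{\mathrm{OPT}}].$$
Monotonicity gives $\sum_iu_i\le V$. By Jensen's inequality, conditional on the type, non-negative expected utility implies non-negative expected payoff. Hence $\mathbb E[R]\le\mathbb E[V]$. It follows that $\widehat{\mathrm{PoA}}\le(1+L)/(L-1/C)$, which is the stated bound.

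The lower bounds come from two equilibria.

**Claim 16.** *With $n\ge2$ identical players, there is a mixed Nash equilibrium with*
$$\frac{\mathrm{OPT}}{\mathbb E[\mathrm{SW}]}\ge\frac{n-1}n\cdot\frac{2C-1}{1+\ln(1+C)}.$$

*Proof.* Every player has value $1$ and $h(y)=\min\{1,Cy\}$. Selling at price $1-1/C$ shows that $\mathrm{OPT}\ge2-1/C$. Let
$$F(t)=\frac{Ct}{h(1-t)+Ct},\qquad t\in[0,1],$$
and let each player bid according to the continuous distribution function $F^{1/(n-1)}$. A bid $t\in[0,1]$ yields $F(t)h(1-t)-(1-F(t))Ct=0$, and higher bids yield less. So this is an equilibrium, and its expected welfare equals its expected revenue. Using $1-y\le-\ln y$ and $h\le1$, we get
$$\mathbb E[R]=n\int_0^1\big(1-F(t)^{1/(n-1)}\big)\,dt\le\frac n{n-1}\int_0^1\ln\Big(1+\frac1{Ct}\Big)\,dt.$$
The last integral equals $\ln(1+1/C)+\ln(1+C)/C$, which is at most $(1+\ln(1+C))/C$. ∎

In that equilibrium the item is allocated efficiently. To lose value as well, we let a loss-averse player almost always stay out against an opponent whose value is usually small.

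**Claim 17.** *With two players, there is a Bayes-Nash equilibrium with $\widehat{\mathrm{OPT}}\ge1$ and $\mathbb E[V]\le(2+\ln C)/(C-1)$.*

*Proof.* Let $\eta=1/(C-1)$, and define distribution functions on $[0,1]$ by
$$F(t)=\frac{Ct}{1-t+Ct},\qquad G(t)=1-\frac{(1-t)^{C-1}}C.$$
Player 1 has value $1$ and $h_1(y)=\min\{y,Cy\}$. She bids according to $G$, so she bids $0$ with probability $1-1/C$.

The type of player 2 is given by $z\sim F$. She has value $w=z+\eta$ and $h_2(y)=(w/\eta)\min\{y,\eta\}$, and she bids $z$. Her utility is admissible because $h_2(w)=w$ and $1\le w/\eta\le C$.

Player 1 earns $(1-t)F(t)-Ct(1-F(t))=0$ from every bid $t\in[0,1]$, and less from higher bids. So her strategy is a best response.

Up to the factor $w/\eta$, a bid $t>0$ gives player 2 the utility
$$\begin{cases}\eta-(\eta+t)(1-G(t))&\text{if }t\le z,\\ wG(t)-t&\text{if }t\ge z.\end{cases}$$
Bidding $0$ gives at most the limit for $t\downarrow0$. The first expression is non-decreasing, because the logarithmic derivative of $(\eta+t)(1-G(t))$ is
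$$\frac1{\eta+t}-\frac{C-1}{1-t}\le0.$$
The second is non-increasing, because $w\le C/(C-1)$ and $G'\le(C-1)/C$. Hence $z$ is a best response.

Since $z>0$ almost surely, player 1 wins with probability at most $1/C$. Therefore
$$\mathbb E[V]\le\frac1C+\eta+\int_0^1\frac{1-t}{1+(C-1)t}\,dt\le\frac{2+\ln C}{C-1}.\qquad∎$$

Claim 16 with $n\to\infty$ and Claim 17 give the two lower bounds. ∎

## Appendix A: Proof of Lemma 2

A rejected pair has no effect on the scan and can be deleted from it. Since $\mathcal X$ is downward closed, a rejected pair stays rejected when it is moved later, and a granted pair stays granted when it is moved earlier. This proves (i).

For (ii), raising $b_i(S)$ to $t$ gets $(i,S)$ granted. The other bids of player $i$ are then not granted, so they can be lowered by (i).

For (iii), set $t_i=b_i(x_i)$ if $\tau_i(x_i,\mathbf b)=b_i(x_i)$. Otherwise, choose any $t_i$ strictly between these two numbers. In the latter case, $(i,x_i)$ is granted neither with its original bid nor with bid $t_i$. By (i), at its new position it is blocked by earlier pairs that are granted under $\mathbf b$.

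Now raise all these bids at once. By induction along the scan, exactly the same pairs are granted, at the same bids. The approximation guarantee gives $\sum_it_i\le\gamma R(\mathbf b)$. Let each $t_i$ tend to $\tau_i(x_i,\mathbf b)$.

For (iv), let $M$ denote the right-hand side and assume $S\ne\emptyset$. If $X_i(\mathbf b')=S$, then $\tau_i(S,\mathbf b')=p_i(\mathbf b')\le M$. Otherwise, fix $t>M$. By (ii), a bid of $t$ on $S$ alone is granted against $\mathbf b_{-i}$.

Suppose that player $i$ receives a bundle $T\ne\emptyset$ under $\mathbf b'$. Then $(i,S)$ with bid $t$ precedes $(i,T)$ with bid $p_i(\mathbf b')$. If it did not, the profile consisting of just these two bids would violate the approximation guarantee, because $t>\gamma p_i(\mathbf b')$.

So, whether or not $i$ receives a bundle, the scan of $\mathbf b'$ grants her nothing before the position of $(i,S)$ with bid $t$. Up to that position, it agrees with the scan of $\mathbf b_{-i}$ alone. Hence replacing $b_i'(S)$ by any $t>M$ gets $(i,S)$ granted. As the pair is not granted under $\mathbf b'$, we have $b_i'(S)\le M$, and therefore $\tau_i(S,\mathbf b')\le M$. ∎

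## Appendix B: Relaxed Concavity

Suppose that Property 3 is replaced by $u_i(y,p)\ge v_i(y)-p$ for $p\le v_i(y)$, as in [7].

**Proposition 18.** *Under relaxed concavity, the first-price auction has $\mathrm{PoA}\le1+\sqrt2$, and every $\gamma$-greedy mechanism has $\mathrm{PoA}\le(1+\sqrt2)\gamma$. With finite loss factor $C$, the all-pay auction has $\mathrm{PoA}\le(1+\sqrt2)C/\ln(1+C)$.*

*Proof.* Let $v=v_i(x_i)>0$ and $g=u_i(x_i,\cdot)$. Fix $q\in[0,v]$ and put $d=g(q)+q-v\ge0$. We have $g(t)\ge v-t$ on $[0,v]$. By monotonicity, we also have $g(t)\ge g(q)$ on $[v-g(q),q]$, which is an interval of length $d$. Hence
$$\frac1v\int_0^vg(t)\,dt\ge\frac{v^2+d^2}{2v}\ge(\sqrt2-1)(v+d)=\frac{g(q)+q}{1+\sqrt2}.$$
The middle inequality is equivalent to $(d-(\sqrt2-1)v)^2\ge0$. For $q>v$ we have $g(q)+q\le v=g(0)$, so the outer inequality holds as well.

Use the deviations from Corollary 6, or those from the first upper bound in Theorem 15. By Lemma 5, the deviation utilities sum to at least $L_\kappa\,\mathrm{OPT}/(1+\sqrt2)-\gamma R$. Here $\kappa=0$ for the pay-your-bid mechanisms, while $\kappa=C$ and $\gamma=1$ for the all-pay auction. The proof of Lemma 1 does not use concavity, so the bounds follow. ∎
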